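\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for a Steepest Gradient Method with Adaptive Step-sizes in Minimax and Multi-Objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Anh and Thang for a line-search-free minimax method, in the nonconvex, quasiconvex and pseudoconvex cases. The proof rests on one inequality for the objective value plus a multiple of the step size. It uses no Lipschitz constant for the gradients, no lower bound on the step sizes and no nonsmooth calculus. The original argument takes for granted that the iterates stay in the initial level set. We assume only that the gradients are bounded along their path. Two examples show that each part of the theorem is false without some such condition. A third shows that convergence of the whole sequence, claimed in the original proof but not in the statement, can fail.
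\end{abstract}

\section{Introduction}

The finite minimax problem (MP) asks for a minimizer of the largest of finitely many smooth functions on $\R^n$. Through Tchebycheff scalarization it also yields solutions of multiobjective problems. The linearization method of Pshenichny \cite{PD} treats (MP) by solving a quadratic program and then performing a line search. Anh and Thang \cite{AT} replace the line search by a single descent test. The step is always taken, and the test only decides whether the next step size grows or shrinks. Their main result \cite[Theorem 4.6]{AT}, which incorporates \cite[Theorems 3.5--3.7]{AT}, says that accumulation points are stationary and Pareto critical, that they exist for quasiconvex components, and that they are global minimizers and weakly efficient for pseudoconvex components.

Step-size rules of this kind were studied by Konnov \cite{Kon}. His method restarts when it leaves a bounded level set. Without Lipschitz gradients, he finds one stationary accumulation point, and he shows that all accumulation points are optimal if all stationary points are. Thang and Hai \cite{TH} treat one smooth objective with a Lipschitz gradient, and a multiobjective version appears in \cite{MMT}. The only proof for (MP) that we know is that of \cite{AT}, which follows the plan of \cite{TH}. It computes a threshold below which every step size passes the test, deduces that the test fails finitely often, and then studies the monotone tail of the sequence. The generalized convex cases use Clarke subdifferentials and semiconvex functions.

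Our proof needs neither the threshold nor the count of failures. A failed step raises the objective by at most a constant times the step size, while the step size loses a fixed fraction of its value. A weighted sum of the two therefore decreases, and one summable series controls the whole run. The only result of optimization theory that we quote is the Karush--Kuhn--Tucker (KKT) theorem for convex quadratic programs.

The ingredients have precedents. Potentials that contain the step size are used for stochastic line searches \cite{PS}, and Yagishita and Ito \cite[Lemma 2.2]{YI} bound the cost of infinitely many unsuccessful iterations by a geometric series. Trapping a sequence by bounding the length of its path is a standard device; see \cite{AMA}. Our use of the mean value theorem is like Konnov's, the estimates for the subproblem belong to the classical analysis \cite{PD}, and the distance estimate for quasiconvex functions adapts that of \cite{KM,TH}.

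The statement in \cite{AT} needs one correction. Its proof applies bounds valid on the initial level set to all iterates, although a failed step can leave that set, and the printed hypotheses alone do not imply the theorem. We replace this tacit hypothesis by a weaker explicit one and prove all the stated conclusions, for the same algorithm and the same range of parameters.

Section 2 fixes the terminology. Section 3 recalls the algorithm and proves its convergence for (MP), and Section 4 deduces the main theorem. Section 5 contains the counterexamples, on which the proof does not depend. Section 6 concludes.

\section{Preliminaries}

\subsection{Notations}

We write $[\theta,\xi]$ for the segment between two points of $\R^n$. A continuously differentiable function $g:\R^n\to\R$ is
\begin{itemize}
\item[a)] \emph{quasiconvex} if $g\le\max\{g(\theta),g(\xi)\}$ on $[\theta,\xi]$ for all $\theta,\xi$;
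\item[b)] \emph{pseudoconvex} if $g(\xi)<g(\theta)$ implies $\ip{\nabla g(\theta)}{\xi-\theta}<0$.
\end{itemize}
By \emph{weights} we mean numbers $u^1,\dots,u^m\ge0$ with sum $1$.

\subsection{Basic Results}

The following two facts are classical.

\begin{proposition}\label{basic}
If $g$ is quasiconvex and $g(\xi)\le g(\theta)$, then $\ip{\nabla g(\theta)}{\xi-\theta}\le0$. Every pseudoconvex function is quasiconvex.
\end{proposition}

\begin{proof}
In the first case $g\le g(\theta)$ on $[\theta,\xi]$, and we differentiate at $\theta$. For the second, suppose that the maximum of $g$ on a segment exceeds both end values. At a maximizer the derivative along the segment is zero, which contradicts b).
\end{proof}

\section{The Steepest Gradient Algorithm for Problem (MP)}

\subsection{Minimax problem}

Let $g_1,\dots,g_m:\R^n\to\R$ be continuously differentiable. The problem is
\begin{equation}\label{MP}\tag{MP}
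\min_{\theta\in\R^n}G(\theta),\qquad G(\theta)=\max_{1\le i\le m}g_i(\theta).
\end{equation}
As in \cite[Lemma 3.4]{AT}, a point $\theta^*$ is \emph{stationary} if there are weights $u^i$ with
\begin{equation}\label{stat}
\sum_i u^i\nabla g_i(\theta^*)=0,\qquad g_i(\theta^*)=G(\theta^*)\ \text{ whenever }u^i>0.
\end{equation}

\begin{assumption}
The following conditions concern the problem and the iterates $\theta^k$ defined below.
\begin{itemize}
\item[(A1)] $G$ attains its minimum.
\item[(A2)] The level set $\Omega=\{\theta:G(\theta)\le G(\theta^0)\}$ is bounded.
\item[(B)] There is $K>0$ with $\norm{\nabla g_i}\le K$ on $[\theta^k,\theta^{k+1}]$ for all $i$ and $k$.
\end{itemize}
\end{assumption}

The hypotheses printed in \cite{AT} are (A1), (A2) and a condition (A3), that the gradients are Lipschitz on $\Omega$. We do not use (A3). The proofs of \cite[Lemmas 3.2 and 3.4]{AT} also bound the gradients at every iterate by their maximum over $\Omega$, and so presuppose that the iterates remain in $\Omega$. Condition (B) is weaker than this. By continuity it holds whenever the iterates remain in any bounded set. It also holds for every run when the $g_i$ are Lipschitz functions, so it does not presuppose that an accumulation point exists.

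\subsection{The nonmonotone adaptive algorithm}

Put $J_\delta(\theta)=\{i:g_i(\theta)\ge G(\theta)-\delta\}$. We index the update as in the proofs of \cite{AT}.

\begin{algo}[\cite{AT}]\label{alg}
Choose $\theta^0\in\R^n$, $\varepsilon\in(0,\frac12)$, $\delta>0$, $\sigma\in(0,1)$ and a summable sequence $\eta_k\in(0,1)$. Set $\alpha_0=1$ and $s=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Let $(p_k,\beta_k)$ solve
\begin{equation}\label{SP}\tag{SP}
\min_{p,\beta}\ \beta+\tfrac12\norm p^2\quad\text{s.t.}\quad g_i(\theta^k)+\ip{\nabla g_i(\theta^k)}{p}\le\beta,\quad i\in J_\delta(\theta^k),
\end{equation}
and set $\theta^{k+1}=\theta^k+\alpha_kp_k$.
\item If the test
\begin{equation}\label{T}\tag{T}
G(\theta^{k+1})\le G(\theta^k)-\varepsilon\alpha_k\norm{p_k}^2
\end{equation}
holds, set $\alpha_{k+1}=\alpha_k+\eta_k\sigma^s$. Otherwise set $\alpha_{k+1}=\sigma\alpha_k$ and increase $s$ by one.
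\end{enumerate}
\end{algo}

In \cite{AT} the run stops when $p_k=0$. We let it continue as a constant sequence, so that this case needs no separate treatment. Note that $0<\alpha_k\le A:=1+\sum_j\eta_j$.

\subsection{Convergence of the algorithm}

Assume (A1) and (B) throughout this subsection. Since $(0,G(\theta^k))$ is feasible for \eqref{SP},
\begin{equation}\label{beta}
\beta_k\le G(\theta^k)-\tfrac12\norm{p_k}^2.
\end{equation}
The KKT theorem says that a feasible pair $(p_k,\beta_k)$ solves \eqref{SP} if and only if there are weights $u_k^i$, positive only on constraints of \eqref{SP} that hold with equality, such that
\begin{equation}\label{kkt}
p_k=-\sum_iu_k^i\nabla g_i(\theta^k).
\end{equation}
Thus $\norm{p_k}\le K$, and step $k$ changes each $g_i$, and hence $G$, by at most $K^2\alpha_k$. Comparing a constraint that holds with equality with the constraint of an index attaining $G(\theta^k)$ gives
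\begin{equation}\label{gap}
g_i(\theta^k)\ge G(\theta^k)-2K\norm{p_k}\quad\text{whenever }u_k^i>0.
\end{equation}

\begin{lemma}\label{sum}
The series $\sum_k\alpha_k\norm{p_k}^2$ converges.
\end{lemma}

\begin{proof}
Put $M=2K^2/(1-\sigma)$ and $V_k=G(\theta^k)+M\alpha_k$. Then
\[
V_{k+1}\le V_k-\varepsilon\alpha_k\norm{p_k}^2+M\eta_k .
\]
This is immediate if \eqref{T} holds. If \eqref{T} fails, then $G$ rises by at most $K^2\alpha_k$ and $M\alpha_k$ falls by $2K^2\alpha_k$, so $V_{k+1}-V_k\le-K^2\alpha_k\le-\varepsilon\alpha_k\norm{p_k}^2$. Now sum over $k$ and use $V_k\ge\min G$.
\end{proof}

\begin{theorem}\label{nonconvex}
Every accumulation point $\theta^*$ of $\{\theta^k\}$ is stationary.
\end{theorem}

\begin{proof}
It suffices to find a subsequence along which $\theta^k\to\theta^*$ and $p_k\to0$. Along a further subsequence the weights converge, and then \eqref{kkt} and \eqref{gap} give \eqref{stat}. Suppose instead that, for some $c>0$ and all large $k$,
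\begin{equation}\label{away}
\norm{\theta^k-\theta^*}+\norm{p_k}\ge2c.
\end{equation}
For such $k$, a step that starts within distance $c$ of $\theta^*$ has length $\alpha_k\norm{p_k}\le\alpha_k\norm{p_k}^2/c$. By Lemma \ref{sum}, there are arbitrarily large $l$ for which
\[
\rho_l=\norm{\theta^l-\theta^*}+\frac1c\sum_{k\ge l}\alpha_k\norm{p_k}^2
\]
is as small as we please. Once $\rho_l<c$, induction shows that all later iterates stay within $\rho_l$ of $\theta^*$. Hence $\theta^k\to\theta^*$. Now \eqref{away} gives $\norm{p_k}\ge c$ for large $k$, and Lemma \ref{sum} gives $\alpha_k\to0$.

Let $k$ be large and let $i=i(k)$ attain $G(\theta^{k+1})$. Then $\alpha_k\le1$ and $g_i(\theta^k)\ge G(\theta^k)-2K^2\alpha_k$, so $i\in J_\delta(\theta^k)$. The mean value theorem, the continuity of the gradients at $\theta^*$ and \eqref{beta} yield
\begin{align*}
G(\theta^{k+1})&=g_i(\theta^k)+\alpha_k\ip{\nabla g_i(\theta^k)}{p_k}+o(\alpha_k)\\
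&\le(1-\alpha_k)g_i(\theta^k)+\alpha_k\beta_k+o(\alpha_k)
\le G(\theta^k)-\tfrac12\alpha_k\norm{p_k}^2+o(\alpha_k).
\end{align*}
Since $\varepsilon<\frac12$ and $\norm{p_k}\ge c$, the test \eqref{T} holds for all large $k$. The positive sequence $\alpha_k$ is then eventually increasing, which contradicts $\alpha_k\to0$.
\end{proof}

\begin{theorem}\label{quasi}
If the $g_i$ are quasiconvex and (A2) holds, then $\{\theta^k\}$ is bounded and so has an accumulation point.
\end{theorem}

\begin{proof}
Choose $R$ so that the sphere $\norm{\theta-\theta^0}=R$ misses $\Omega$. By compactness there is $c>0$ with $G\ge G(\theta^0)+2Kc$ on this sphere. The same bound holds at every $\theta$ outside it, because $[\theta^0,\theta]$ crosses the sphere and $G\le\max\{G(\theta^0),G(\theta)\}$ on that segment.

Put $r_k=\norm{\theta^k-\theta^0}$ and suppose that $r_k\ge R$. If $\norm{p_k}>c$, then $r_{k+1}\le r_k+\alpha_k\norm{p_k}^2/c$. If $\norm{p_k}\le c$, then \eqref{gap} gives $g_i(\theta^k)\ge g_i(\theta^0)$ whenever $u_k^i>0$. Proposition \ref{basic} and \eqref{kkt} then give $\ip{p_k}{\theta^k-\theta^0}\le0$, so
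\[
r_{k+1}\le\sqrt{r_k^2+\alpha_k^2\norm{p_k}^2}\le r_k+\frac{A}{2R}\,\alpha_k\norm{p_k}^2 .
\]
By Lemma \ref{sum}, the steps with $r_k\ge R$ increase $r_k$ by a finite total amount $S$. Every other step ends with $r_{k+1}\le R+AK$. Hence $r_k\le R+AK+S$ for all $k$.
\end{proof}

\begin{theorem}\label{pseudo}
If the $g_i$ are pseudoconvex, then every accumulation point $\theta^*$ of $\{\theta^k\}$ is a global minimizer of $G$.
\end{theorem}

\begin{proof}
By Theorem \ref{nonconvex} there are weights satisfying \eqref{stat}. If $G(\xi)<G(\theta^*)$, then each $i$ with $u^i>0$ has $g_i(\xi)<g_i(\theta^*)$, and so $\ip{\nabla g_i(\theta^*)}{\xi-\theta^*}<0$. The weighted sum of these inequalities contradicts \eqref{stat}.
\end{proof}

\section{Multiobjective Optimization Problem}

\subsection{Notations}

The multiobjective problem with the same components is
\begin{equation}\label{MOP}\tag{MOP}
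\min_{\theta\in\R^n}\ (g_1(\theta),\dots,g_m(\theta)).
\end{equation}
A point $\theta^*$ is \emph{Pareto critical} if no $d\in\R^n$ satisfies $\ip{\nabla g_i(\theta^*)}{d}<0$ for all $i$. It is \emph{weakly efficient} if no $\xi\in\R^n$ satisfies $g_i(\xi)<g_i(\theta^*)$ for all $i$.

\subsection{Convergence of the algorithm}

We now obtain \cite[Theorem 4.6]{AT}, including the existence assertion of \cite[Theorem 3.6]{AT}.

\begin{theorem}\label{main}
Let $g_1,\dots,g_m$ be continuously differentiable, let $\{\theta^k\}$ be generated by Algorithm \ref{alg}, and assume (A1) and (B).
\begin{enumerate}
\item[(1)] Every accumulation point is stationary for \eqref{MP} and Pareto critical for \eqref{MOP}.
\item[(2)] If the $g_i$ are quasiconvex and (A2) holds, then accumulation points exist, and each is stationary for \eqref{MP} and Pareto critical for \eqref{MOP}.
\item[(3)] If the $g_i$ are pseudoconvex and (A2) holds, then accumulation points exist, and each is a global minimizer for \eqref{MP} and weakly efficient for \eqref{MOP}.
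\end{enumerate}
\end{theorem}

\begin{proof}
Existence and the assertions about \eqref{MP} follow from Theorems \ref{nonconvex}--\ref{pseudo}, since pseudoconvex functions are quasiconvex. A stationary point is Pareto critical because \eqref{stat} gives $\sum_iu^i\ip{\nabla g_i(\theta^*)}{d}=0$ for every $d$. A minimizer $\theta^*$ of $G$ is weakly efficient because $g_i(\xi)<g_i(\theta^*)$ for all $i$ would give $G(\xi)<G(\theta^*)$.
\end{proof}

\begin{remark}
Lemma \ref{sum} uses (B) only on failed steps. Theorem \ref{nonconvex} uses it in addition only near $\theta^*$, where the gradients are bounded anyway. So the assertions about each accumulation point also hold without (B) whenever the test fails finitely often, which is the conclusion of \cite[Lemma 3.3]{AT}.
\end{remark}

\section{Counterexamples}

All three examples satisfy the printed hypotheses (A1)--(A3). The first two show that (B) cannot be deleted from any part of Theorem \ref{main}. In both we take $g_1=g_2=g$, so that $p_k=-\nabla g(\theta^k)$, with $\sigma=\frac12$ and $\eta_k=2^{-k-1}$.

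\begin{example}[Convex components and no accumulation point]
Let $g(\theta)=\theta^4/4$ on $\R$, starting from the point $2$, so that $\Omega=[-2,2]$. A step replaces $\theta$ by $\theta(1-\alpha\theta^2)$. If $\alpha\theta^2\ge4$, then $|\theta|$ at least triples, the test fails, and $\alpha\theta^2$ is multiplied by at least $9/2$. Initially $\alpha\theta^2=4$, so the iterates tend to infinity in absolute value. Thus the point $\theta^*$ of parts (2) and (3) does not exist.
\end{example}

\begin{example}[A nonstationary accumulation point]
We construct a sequence in the $(x,y)$-plane and then a function that generates it. Start at $z_0=(0,-2)$. For $j=1,2,\dots$, jump from $z_{j-1}$ to $(0,1/j)$ and update the step size as after a failed test. Then take horizontal steps $x\mapsto x+\alpha_ke^{-x}$, updating the step size as after a passed test, until $x\ge j$. This takes finitely many steps, and we call the last point $z_j$. All step sizes are at most $1$.

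Choose disjoint closed discs $D_j$ centred at $z_j$, of radius at most $\frac12$, that contain no other iterate. They form a locally finite family and miss the origin. Let $g=e^{-x}$ outside the discs. Inside $D_j$, alter $e^{-x}$ by a smooth compactly supported term so that the gradient at $z_j$ produces the prescribed jump. For $j\ge1$ do this without changing $g(z_j)$ and keeping $g>0$; a linear function times a narrow cutoff suffices. For $j=0$ arrange that $g(z_0)=-1$.

Each jump raises $g$ to $1$ and so fails \eqref{T}. Each horizontal step passes \eqref{T}, since $e^{-t}\le1-t/2$ on $[0,1]$. Hence Algorithm \ref{alg} generates this sequence. The function $g$ is smooth and $\Omega\subset D_0$, so (A1)--(A3) hold. But the origin is an accumulation point and $\nabla g(0,0)=(-1,0)$. Thus part (1) fails.
\end{example}

The proof of \cite[Theorem 3.6]{AT} ends by claiming more than that theorem states, namely that the whole sequence converges. It treats $-p_k$ as a Clarke subgradient of $G$ at $\theta^k$, although \eqref{kkt} may involve indices with $g_i(\theta^k)<G(\theta^k)$. The stronger claim is false even if every test is passed, so that all iterates lie in $\Omega$ and (B) holds.

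\begin{example}[Pseudoconvex components and bounded iterates with no limit]
Let $\kappa>0$ be small and $v(\ell)=\cos(\ln\ell)/\ell$. For $|t|\le\frac1{20}$ put $w(0)=\kappa$ and
\[
w(t)=\kappa\bigl(1+\operatorname{sgn}(t)\,v(\ln(1/|t|))\bigr),\qquad
\psi(t)=t\exp\Bigl(-\int_0^t\frac{w(r)\,dr}{1+rw(r)}\Bigr).
\]
Then $0<w\le2\kappa$, the function $tw(t)$ is Lipschitz, and $\psi'$ is Lipschitz with values in $[\frac12,2]$. Moreover,
\begin{equation}\label{ode}
\psi(t)=\bigl(t+t^2w(t)\bigr)\psi'(t).
\end{equation}
Extend $\psi$ to $\R$ so that $\psi<\frac12$ and $\psi'$ is positive and Lipschitz.

We next extend $y/x$ from the rectangle $Q=[2,4]\times[-\frac1{10},\frac1{10}]$ to the plane. Take a smooth $a\ge1$ with $a(x)=x$ on $[2,4]$, and let $b$ satisfy $b''=|a''|$ and $b=0$ on $[2,4]$. Take a smooth nondecreasing $\chi$ with $|\chi|\le1$ and $\chi(t)=t$ for $|t|\le\frac1{20}$. The right side of
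\[
y=t+(a(x)-1)\chi(t)-b(x)
\]
is concave in $x$ and has $t$-derivative at least $1$. The equation therefore defines a $C^2$ function $t=h(x,y)$ with convex sublevel sets, with $\partial h/\partial y>0$, and with $h=y/x$ on $Q$. Set
\[
g_1=y,\qquad g_2=-y,\qquad g_3=\psi\circ h,\qquad g_4=(x-3)^2-2.
\]
The function $g_3$ is quasiconvex and its gradient never vanishes. It is therefore pseudoconvex: if $g_3(\xi)<g_3(\theta)$, the inequality of Proposition \ref{basic} holds on a neighbourhood of $\xi$ and so is strict at $\xi$. The other components are convex, and (A1)--(A3) hold for every starting point.

Take $\delta=\frac12$. On $Q$ we have $G=|y|$ and $J_\delta=\{1,2,3\}$. Writing $\tau=y/x$, the solution of \eqref{SP} at a point of $Q$ is
\[
p=(yw(\tau),-y),\qquad\beta=0.
\]
Indeed, all three constraints hold with equality by \eqref{ode}, and \eqref{kkt} holds with the weights
\[
u^3=\frac{x^2w(\tau)}{\psi'(\tau)},\qquad u^{1},u^{2}=\frac{1-u^3\pm(y-xw(\tau))}{2},
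\]
which are positive for small $\kappa$.

Let $\eta_k=1/((k+1)(k+2))$ and $\theta^0=(3,\frac{11}{10})$. Then $J_\delta(\theta^0)=\{1\}$, $\theta^1=(3,\frac1{10})$, and the first test is passed. We claim that, for all $k\ge1$,
\[
\theta^k=(x_k,y_k)\in Q,\qquad \alpha_k=2-\frac1{k+1},\qquad y_k=\frac{(-1)^{k-1}}{10k},
\]
and that all earlier tests are passed. Assume this up to $k$. Then $y_{k+1}=(1-\alpha_k)y_k$ has the stated value. We have $x_2-x_1=O(\kappa)$, and since $|v'(\ell)|\le2/\ell^2$, for $2\le j\le k$ we have
\begin{equation}\label{drift}
x_{j+1}-x_j=\alpha_jy_jw(y_j/x_j)=\frac\kappa5\Bigl(\frac{(-1)^{j-1}}j+\frac{\cos\ln\ln j}{j\ln j}+O\Bigl(\frac1{j\ln^2j}\Bigr)\Bigr),
\end{equation}
with absolute implied constants. The middle term equals $\sin\ln\ln(j+1)-\sin\ln\ln j+O(j^{-2})$. Summing gives $x_{k+1}=3+O(\kappa)$ uniformly in $k$, so $\theta^{k+1}\in Q$ for small $\kappa$. Finally,
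\[
G(\theta^k)-G(\theta^{k+1})=\frac1{10k(k+1)}\ge5y_k^2\ge\varepsilon\alpha_k\norm{p_k}^2.
\]
So test $k$ is passed and $\alpha_{k+1}$ has the stated value, which proves the claim.

By \eqref{drift}, the sequence $x_k-\frac\kappa5\sin\ln\ln k$ converges. Hence $\{\theta^k\}$ does not.
\end{example}

\section{Conclusion}

The convergence theorem of \cite{AT} follows from the convergence of $\sum_k\alpha_k\norm{p_k}^2$, which the potential $G(\theta^k)+M\alpha_k$ gives directly. The Lipschitz hypothesis (A3) is not needed, and the tacit confinement of the iterates to $\Omega$ can be weakened to (B). Condition (B) cannot be deleted, and the conclusions cannot be strengthened to convergence of the whole sequence.

One question is left open. For quasiconvex components satisfying (A1)--(A3) but not (B), accumulation points need not exist, and we have not determined whether those that do exist must be stationary.

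\end{document}
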